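# Sharp Suboptimality Bounds for Progressive Moment Matching in Model-Based Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic model-based offline reinforcement learning needs the expected value of a neural critic at an uncertain next state. MOMBO (Akgül et al., 2024) approximates it without sampling, by carrying a mean and a variance through each neuron. Its suboptimality bound adds one error term per layer, and no parameter of the method makes these terms small. We place MOMBO at order zero of a hierarchy in which each neuron also keeps its cross-moments with the next state up to order $k$. For $L$-layer critics with arbitrary weights and $1$-Lipschitz activations, we prove the deterministic suboptimality bound
$$2HS\min\Big\{\sqrt2,\ \sqrt{\tfrac{2+\ln L}{k+1}}\Big\},$$
where $H$ is the horizon and $S$ is a product of weight norms and input standard deviations. There is no further dependence on width or state dimension. The underlying bound on the Bellman error is optimal in $k$ and $L$ jointly, and its constant $\sqrt2$ is exact for MOMBO. We also give a deterministic quasi-polynomial-time implementation, and show that the earlier bound can fail when layers have several neurons.

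## 1 Introduction

Offline reinforcement learning seeks a good policy from a fixed collection of transitions. Value estimates are unreliable away from these data, and policy improvement tends to select the estimates that are too high. Pessimistic Value Iteration (PEVI) (Jin et al., 2021) counters this by subtracting a penalty from each Bellman target. If the penalty dominates the error of the target, it also controls the suboptimality of the learned policy.

Model-based methods predict a Gaussian next state and must integrate the critic against it. MOPO (Yu et al., 2020) and MOBILE (Sun et al., 2023) do so by sampling. Akgül et al. (2024) instead fit a normal distribution to each neuron, one layer after another. The main theorem for their algorithm, MOMBO, states that
$$\operatorname{SubOpt}(\pi)\le 2H\sum_{l=2}^{L}\big(G_{l-1}+C_{l-1}\big)\prod_{j=l}^{L}\|A_j\|_1. \tag{1}$$
Here $A_j$ are the weight matrices, and $G_l,C_l$ measure the effect of the normal fit at layer $l$.

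This guarantee has no failure probability, but it accumulates over layers and cannot be reduced by more computation. Later guarantees for moment propagation assume smooth activations and small input variance (Kuang and Lin, 2026), or random weights and fixed depth (Wu et al., 2026). We determine how accurate progressive moment matching is without these assumptions. Our contributions are as follows.

*(i)* We define progressive moment matching of order $k$, whose case $k=0$ is the propagation rule of MOMBO. We replace the sum in (1) by a single term of order $S\sqrt{\ln L/(k+1)}$ (Theorem 2). The case $k=0$ repairs (1), which can fail for wide critics (Proposition 1).

*(ii)* We implement the method with finitely many deterministic operations, losing a factor of two in the bound. At fixed accuracy, the cost is quasi-polynomial at every depth (Theorem 3).

*(iii)* We prove a matching lower bound on the Bellman error for every $k$ and every $L\ge3$. For $k=0$ we find the exact constant (Theorem 4).

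## 2 Preliminaries

**Reinforcement learning.** Consider a Markov decision process with states in $\mathbb R^d$, bounded reward $r$, transition kernel $\mathsf P$, discount $\gamma\in(0,1)$, horizon $H$ and initial state $s_1$. Write $V_1^\pi$ for the value of a policy and $\pi^*$ for an optimal policy. Set $\operatorname{SubOpt}(\pi)=V_1^{\pi^*}(s_1)-V_1^\pi(s_1)$. All expectations along trajectories are assumed to exist.

**Offline reinforcement learning.** A model $\widehat{\mathsf P}(\cdot\mid s,a)=\mathcal N(\mu,\Sigma)$ is fitted to the data. We write its prediction as $s'=\mu+\Sigma^{1/2}X$, where $X$ has law $\mathcal G=\mathcal N(0,I_d)$, and regard functions of $s'$ as functions of $X$.

Let $H_\alpha$ be the orthonormal Hermite polynomials and $\mathcal P_k$ the polynomials of degree at most $k$. Let $\Pi_k$ be the orthogonal projection of $L^2(\mathcal G)$ onto $\mathcal P_k$. For functions, including vector-valued ones, $\|\cdot\|$ is the $L^2(\mathcal G)$ norm. For vectors, $|\cdot|$ is the Euclidean norm. We write $t_\pm=\max(\pm t,0)$.

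**Networks and their scale.** A multilayer perceptron (MLP) with $L\ge2$ layers is given by
$$z_1=A_1s'+b_1,\qquad z_{l+1}=A_{l+1}\varphi_l(z_l)+b_{l+1},\qquad f=z_L\in\mathbb R.$$
Each $\varphi_l$ acts coordinatewise by $1$-Lipschitz functions, which may differ between neurons. Let $\tau$ be the vector of standard deviations of $z_1$. The *scale* of the network under this input is
$$S=\min\Big\{|\tau|\prod_{l=2}^L\|A_l\|_2,\quad \operatorname{abs}(A_L)\cdots\operatorname{abs}(A_2)\,\tau\Big\}, \tag{2}$$
where $\|\cdot\|_2$ is the spectral norm and $\operatorname{abs}$ acts entrywise. In particular, $S\le\|\tau\|_1\prod_{l\ge2}\|A_l\|_1$, whether the matrix norm in (1) is read as induced or entrywise.

**Bellman operators.** The exact operator is $\mathbb BV(s,a)=r(s,a)+\gamma\,\mathbb E_{\mathsf P(\cdot\mid s,a)}V$. An algorithm uses an approximation $\widehat{\mathbb B}V$.

## 3 Pessimistic value iteration algorithms

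PEVI constructs critics $Q_h$ and policies $\pi_h$ for $h=H,\dots,1$. Put $V_h(s)=Q_h(s,\pi_h(s))$ and $V_{H+1}=0$. Given penalties $\Gamma_h$ and a tolerance $\eta\ge0$ for regression and maximization, we require for all $(s,a)$ that
$$\big|Q_h-(\widehat{\mathbb B}V_{h+1}-\Gamma_h)\big|(s,a)\le\eta,\qquad Q_h(s,a)\le V_h(s)+\eta .$$

**Theorem 1** (*Suboptimality of PEVI*, after Jin et al., 2021). *If $|\widehat{\mathbb B}V_{h+1}-\mathbb BV_{h+1}|\le\Gamma_h$ everywhere for every $h$, then*
$$\operatorname{SubOpt}(\pi)\le2\sum_{h=1}^H\gamma^{h-1}\mathbb E_{\pi^*}\Gamma_h(s_h,a_h)+3H\eta.$$

Appendix B.1 includes the short proof of this version.

### 3.1 Theoretical analysis of two-moment PEVI

Suppose a ReLU neuron receives $\mathcal N(m,\sigma^2)$ and is assigned the output $\widetilde Z\sim\mathcal N(\widetilde m,\widetilde\sigma^2)$. Its terms in (1) are $G=\mathbb E\widetilde Z_-$ and the $1$-Wasserstein distance $C$ between these two normal laws. The latter satisfies
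$$|m-\widetilde m|\le C\le|m-\widetilde m|+|\sigma-\widetilde\sigma|.$$
For a layer with several neurons, we add these terms over the neurons. They do not account for the correlations that the method discards.

**Proposition 1** (*A counterexample to (1)*). *There are two-step problems, with an exact Gaussian model and an exact ReLU critic at the last step, on which MOMBO has suboptimality at least $\gamma/10$ while the right side of (1) is arbitrarily small.*

See Appendix B.2 for the proof. None of our upper bounds relies on (1).

## 4 Progressive moment matching of order $k$

We represent a neuron by a polynomial $g\in\mathcal P_k$ and a residual variance $\sigma^2$. The pair stands for the random variable
$$Z=g(X)+\sigma\xi,$$
where $\xi$ is standard normal and independent of $X$. The polynomial retains dependence on the next state, and hence dependence between neurons.

> **Algorithm 1: Order-$k$ uncertainty propagation**
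>
> **First layer.** For each coordinate $z$ of $z_1$, set $g=\Pi_kz$ and $\sigma^2=\|z-g\|^2$.
>
> **Activation $\varphi$.** With $Y=\varphi(g(X)+\sigma\xi)$, set
> $$g^{\rm new}=\sum_{|\alpha|\le k}\mathbb E[YH_\alpha(X)]\,H_\alpha,\qquad(\sigma^{\rm new})^2=\mathbb EY^2-\mathbb E\,g^{\rm new}(X)^2.$$
>
> **Affine layer $(A,b)$.** Set $g^{\rm new}=Ag+b$ and $(\sigma_i^{\rm new})^2=\sum_jA_{ij}^2\sigma_j^2$.
>
> **Output.** Return the variable $Z_L$ of the last neuron, with mean $\mu_k$ and standard deviation $\varsigma_k$.

The activation step preserves $\mathbb EY^2$ and every cross-moment $\mathbb E[Yq(X)]$ with $q\in\mathcal P_k$. For $k=0$ and diagonal $\Sigma$, this is exactly Algorithm 1 of Akgül et al. (2024). The polynomial part is a polynomial chaos expansion (Ghanem and Spanos, 1991).

The resulting Bellman approximation is $\widehat{\mathbb B}V(s,a)=r(s,a)+\gamma\mu_k$, where Algorithm 1 is applied to $V$ with input $\widehat{\mathsf P}(\cdot\mid s,a)$.

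### 4.1 Theoretical analysis of order-$k$ propagation

Define
$$\varepsilon_{k,L}=\min\Big\{\sqrt2,\ \sqrt{\tfrac{2+\ln L}{k+1}}\Big\}.$$
The proofs for this subsection are in Appendix B.3.

**Lemma 1** (*Order-$k$ MLP bound*). *For every $L$-layer MLP, every Gaussian input and every $k\ge0$, the $2$-Wasserstein distance between the laws of $Z_L$ and $f$ is at most $\varepsilon_{k,L}S$. In particular,*
$$(\mu_k-\mathbb Ef)^2+\big(\varsigma_k-\sqrt{\operatorname{Var}f}\big)^2\le\varepsilon_{k,L}^2S^2.$$

The proof compares the approximation at $X$ with the true network at a second input $X'$ that has correlation $\rho$ with $X$. This costs $2(1-\rho)$ in squared error, once. In exchange, the effect of each discarded term is multiplied by at most $\rho^{k+1}$. Balancing the two gives the logarithm of the depth.

As in the analysis behind (1), we take the map from the Gaussian input to the next value to be an MLP. An MLP critic composed with an MLP actor has this form, because identity neurons can carry the state.

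**Theorem 2** (*Suboptimality of order-$k$ moment matching PEVI*). *Suppose each $V_{h+1}$ is an MLP with at most $L$ layers. Let $S_h(s,a)$ be its scale under $\widehat{\mathsf P}(\cdot\mid s,a)$, and let $\Delta_h(s,a)$ be any upper bound on the model error $|\mathbb E_{\widehat{\mathsf P}}V_{h+1}-\mathbb E_{\mathsf P}V_{h+1}|$. Then PEVI with order-$k$ targets and penalties $\Gamma_h=\gamma(\varepsilon_{k,L}S_h+\Delta_h)$ satisfies*
$$\operatorname{SubOpt}(\pi)\le2\sum_{h=1}^H\gamma^h\,\mathbb E_{\pi^*}\big[\varepsilon_{k,L}S_h+\Delta_h\big]+3H\eta.$$
*In particular, if $\Delta_h=\eta=0$ and $S_h\le S$, then*
$$\operatorname{SubOpt}(\pi)\le2HS\min\Big\{\sqrt2,\ \sqrt{\tfrac{2+\ln L}{k+1}}\Big\}. \tag{3}$$

Bound (1) has no model or optimization error, so (3) is its counterpart. For MOMBO's own propagation rule, (3) gives $2\sqrt2HS$ at every depth. As $k$ grows, it tends to zero.

For a direct comparison, suppose each first-layer ReLU has input mean at most one standard deviation above zero. Then $\widetilde m_i-m_i\ge\tau_i\,\mathbb E(\xi-1)_+\ge0.08\,\tau_i$. The first summand of (1) alone is therefore at least $0.08\,S$, and our per-step bound is at most $13\,\varepsilon_{k,L}$ times the per-step bound in (1).

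### 4.2 Implementation details

Each neuron stores $\binom{d+k}{k}+1$ numbers. For ReLU and $k\le1$, the updates have closed forms. Indeed, if $g(x)=m+a^\top x$, then $Z$ is normal, so the formulas of Frey and Hinton (1999) give $\mathbb EY$ and $\mathbb EY^2$. Stein's identity gives the new slope $\Pr(Z>0)\,a$.

For larger $k$, the activation step involves integrals over $\mathbb R^d$. A *cubature of degree $K$* is a finitely supported probability measure $\nu$ that agrees with $\mathcal G$ on $\mathcal P_K$. We run Algorithm 1 with $X\sim\nu$. At each node, this needs only the two scalar Gaussian moments that MOMBO already computes.

**Theorem 3** (*Finite implementation*). *There is an absolute constant $C_0$ with the following property. Suppose the MLP has at most $N$ neurons, $k\ge1$, and*
$$K\ge C_0(k+1)^{3/2}\ln^{11/2}\big(N(k+1)\big).$$
*Then Algorithm 1 with any cubature of degree $K$ satisfies $|\mu_k-\mathbb E_{\mathcal G}f|\le2\varepsilon_{k,L}S$. Hence Theorem 2 holds with $2\varepsilon_{k,L}$ in place of $\varepsilon_{k,L}$. A cubature with at most $(d+1)^K$ nodes can be built from the one-dimensional Gauss–Hermite rule in $(d+1)^{O(K)}$ arithmetic operations.*

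Bellman error $\varepsilon S$ therefore costs $\exp\big(\varepsilon^{-3}\operatorname{polylog}(Nd/\varepsilon)\big)$ arithmetic operations and scalar moment evaluations, at any depth. See Appendix B.4 for the proof.

## 5 Lower bounds

The next result shows that the penalty in Theorem 2 cannot be replaced by a substantially smaller multiple of $S$ and still dominate the Bellman error.

**Theorem 4** (*Optimality*). *Let $e(k,L)$ be the supremum of $|\mu_k-\mathbb Ef|/S$ over $L$-layer MLPs and Gaussian inputs with diagonal covariance and $S>0$.*

*(i) There is an absolute constant $c>0$ such that, for all $k\ge0$ and $L\ge3$,*
$$c\,\varepsilon_{k,L}\le e(k,L)\le\varepsilon_{k,L}.$$

*(ii) For MOMBO, $\sup_Le(0,L)=\sqrt2$.*

Thus, for small $\varepsilon$, order $k=\Theta(\varepsilon^{-2}\ln L)$ is necessary and sufficient for Algorithm 1 to have worst-case error $\varepsilon S$. See Appendix B.5 for the proof.

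## 6 Conclusion

Keeping cross-moments with the next state turns progressive moment matching into a convergent method. Its worst-case Bellman error is $\Theta\big(S\min\{1,\sqrt{\ln L/(k+1)}\}\big)$ for $L\ge3$, and PEVI inherits the upper bound with no failure probability.

**Limitations.** Orders $k\ge1$ cost more than MOMBO. The constant in Theorem 3 is large, and we claim no practical speed advantage over sampling. Like (1), our bound contains a product of weight norms, and it does not estimate the model error. The lower bounds concern the Bellman error of Algorithm 1, not that of all algorithms. They use sine, absolute value and identity activations as well as ReLU.

# Appendix

## A Related work

**Moment propagation.** Layerwise normal approximations appear in Frey and Hinton (1999) and Wu et al. (2019). Wright et al. (2024) and Kuang and Lin (2026) propagate full covariances. The latter prove error $O(\lambda^{-4})$ in a smooth metric when the input covariance is $O(\lambda^{-2})$ and the activation has four bounded derivatives. Wu et al. (2026) propagate higher-order information and prove guarantees for wide random networks of fixed depth with polynomial activations. We know of no earlier sharp rate in order and depth for arbitrary weights.

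**Certified integration.** Quantization (Figueiredo et al., 2025), distribution-function bounds (Kofnov et al., 2025) and grid quadrature by model counting (Feischl et al., 2026) converge by refining the input space. Resolving that space generally takes exponentially many cells in $d$.

Matching Gaussian moments also suffices to integrate thresholds of polynomials (Kane, 2010; arXiv:2612.47788). The degree needed there grows at least polynomially in the inverse accuracy. Asking for accuracy $1/L$ at each layer would thus require degree polynomial in $L$, which Theorem 3 avoids.

**Proof techniques.** Comparing two evolutions at different arguments is the doubling-of-variables idea from conservation laws (Kuznetsov, 1976). Step 3 of Lemma 4 is the Gaussian form of a heat-smoothing estimate of Eskenazis and Ivanisvili (2019), which builds on Mendel and Naor (2014). Other borrowed tools are credited where they are used.

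## B Theoretical analysis

### B.1 Prerequisites

Write $F^{(j)}$ for the degree-$j$ Hermite component of $F$. The operator
$$P_\rho F(x)=\mathbb EF\big(\rho x+\sqrt{1-\rho^2}\,X\big),\qquad X\sim\mathcal G,$$
multiplies $F^{(j)}$ by $\rho^j$. The Dirichlet energy is $\mathcal E(F)=\sum_i\mathbb E|\nabla F_i|^2=\sum_jj\|F^{(j)}\|^2$ (O'Donnell, 2014, Chapter 11). Hence
$$(k+1)\|F-\Pi_kF\|^2\le\mathcal E(F)-\mathcal E(\Pi_kF). \tag{4}$$
Applying a $1$-Lipschitz map to the values of $F$ does not increase $\mathcal E$.

Call a network *normalized* if $|\tau|\le1$ and $\|A_l\|_2\le1$ for $l\ge2$. A neuron can be multiplied by $a>0$ by replacing its activation with $t\mapsto a\varphi(t/a)$ and adjusting the adjacent weights and its bias. This keeps activations $1$-Lipschitz and commutes with Algorithm 1.

**Lemma 2** (*Normalization*). *For every $S'>S$, rescaling neurons gives a normalized network with output $f/S'$.*

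*Proof.* For the first expression in (2), divide layer $l$ by $a_1\cdots a_l$, where $a_1>|\tau|$ and $a_l>\|A_l\|_2$ have product $S'$.

For the second, we use the Schur test. Choose entrywise positive $M_l\ge\operatorname{abs}(A_l)$ and $a_1\ge\tau$ such that the vectors $a_l=M_la_{l-1}$ end in $a_L=S'$. Put $c_L=1$ and $c_{l-1}=M_l^\top c_l$, so that $c_l^\top a_l=S'$ for all $l$. By Cauchy–Schwarz,
$$(A_ly)_i^2\le a_{l,i}\sum_j(M_l)_{ij}\frac{y_j^2}{a_{l-1,j}},
\qquad\text{so}\qquad
\sum_i\frac{c_{l,i}}{a_{l,i}}(A_ly)_i^2\le\sum_j\frac{c_{l-1,j}}{a_{l-1,j}}y_j^2.$$
Multiply neuron $i$ of layer $l$ by $\sqrt{c_{l,i}/(S'a_{l,i})}$. The matrices become contractions, the new $|\tau|^2$ is at most $c_1^\top a_1/S'=1$, and the output is divided by $S'$. ∎

It therefore suffices to prove the upper bounds for normalized networks, with $1$ in place of $S$.

**Lemma 3** (*Contraction toward a point*). *Consider layers with spectral norms at most one. Propagate a deterministic vector $c$ exactly, and the variables $Z_i$ by Algorithm 1. Then $\sum_i\mathbb E(Z_i-c_i)^2$ does not increase. This also holds when $X$ follows a cubature of degree at least $2k$.*

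*Proof.* Applying $\varphi$ contracts each difference. Matching preserves the first two moments, and hence the mean squared distance to a constant. For an affine layer, write the quantity as $\mathbb E|g(X)-c|^2+|\sigma|^2$. The first term contracts. The second contracts because each column of $A$ has norm at most one. ∎

*Proof of Theorem 1.* Put $e_h=\mathbb BV_{h+1}-Q_h$, so that $-\eta\le e_h\le2\Gamma_h+\eta$. For any policy $\pi'$, telescoping gives
$$V_1^{\pi'}(s_1)-V_1(s_1)=\sum_h\gamma^{h-1}\mathbb E_{\pi'}\big[e_h(s_h,a_h)+Q_h(s_h,a_h)-V_h(s_h)\big].$$
For $\pi'=\pi^*$, each bracket is at most $2\Gamma_h+2\eta$. For $\pi'=\pi$, it is at least $-\eta$. Subtract the two identities. ∎

### B.2 Proof of Proposition 1

We use duplicated neurons, as in Example 3 of Kuang and Lin (2026). For $M>0$, consider the four-layer network
$$y=\Big(\frac1n\sum_{i=1}^n(s+M)_+-M\Big)_+,\qquad f(s)=1-(1-y)_+=\min(s_+,1).$$
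Take $H=2$ and reward $r(s,a)=f(s)$, so that $V_2=f$. The first action leads to $\mathcal N(0,1)$, where $\mathbb Ef=\mathbb E\xi_+-\mathbb E(\xi-1)_+>0.3$. The second leads to the point $0.2$. There, propagation is exact, and the propagated variance and all terms $G,C$ vanish.

For the first action, fix $n$ and let $M\to\infty$. The first-layer terms $G,C$ tend to zero. MOMBO treats the copies as independent, so its second pre-activation tends to $\mathcal N(0,1/n)$. Its third has mean $1-O(n^{-1/2})$ and standard deviation $O(n^{-1/2})$. Since $A_3=A_4=-1$, both the estimated next value and the right side of (1) are $O(n^{-1/2})$.

Take $n$ and then $M$ large. MOMBO chooses the second action for every nonnegative penalty coefficient, and loses at least $\gamma/10$. ∎

### B.3 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Assume that the network is normalized. Let $Z_l$, with parameters $(g_l,\sigma_l)$, be the propagated pre-activations. For $l<L$, define
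$$h_l=\varphi_l(z_l),\qquad Y_l=\varphi_l(Z_l),\qquad y_l(x)=\mathbb E[Y_l\mid X=x],\qquad u_l=\|y_l-\Pi_ky_l\|.$$

*Step 1: Hermite tails.* We have $\mathcal E(z_1)=|\tau|^2\le1$, and all later maps are $1$-Lipschitz. By (4),
$$\|h_l-\Pi_kh_l\|\le(k+1)^{-1/2}. \tag{5}$$

Each coordinate of $y_l$ is obtained from the corresponding coordinate of $g_l$ by the $1$-Lipschitz map $t\mapsto\mathbb E\varphi(t+\sigma\xi)$. Therefore $\mathcal E(y_l)\le\mathcal E(g_l)$, and (4) gives
$$\mathcal E(g_{l+1})\le\mathcal E(\Pi_ky_l)\le\mathcal E(g_l)-(k+1)u_l^2.$$
Since $\mathcal E(g_1)\le1$, we obtain $\sum_lu_l^2\le1/(k+1)$, and so
$$\sum_{l<L}u_l\le\sqrt{L/(k+1)}. \tag{6}$$

*Step 2: Two inputs.* Fix $\rho\in[0,1]$, with $\rho=0$ if $k=0$. Let $X'=\rho X+\sqrt{1-\rho^2}X''$, where $X''\sim\mathcal G$ is independent of $X$ and of all residual noises. Define
$$D_l=\mathbb E|Z_l-z_l(X')|^2=\mathbb E|g_l(X)-z_l(X')|^2+|\sigma_l|^2.$$
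The initialization gives $D_1=2(1-\rho)|\tau|^2$.

Applying the activation gives $\mathbb E|Y_l-h_l(X')|^2\le D_l$. Let $\widetilde Y_l$ be the matched replacement of $Y_l$. It has the same coordinatewise second moments, and its conditional mean given $X$ is $\Pi_ky_l(X)$. Hence
$$
\begin{aligned}
\mathbb E|\widetilde Y_l-h_l(X')|^2-\mathbb E|Y_l-h_l(X')|^2
&=2\,\mathbb E\big\langle(y_l-\Pi_ky_l)(X),\,h_l(X')\big\rangle\\
&=2\big\langle y_l-\Pi_ky_l,\ P_\rho(h_l-\Pi_kh_l)\big\rangle_{L^2(\mathcal G)}\\
&\le\frac{2\rho^{k+1}u_l}{\sqrt{k+1}},
\end{aligned}
$$
where the last line uses (5). The next affine layer contracts both the vector difference and the sum of residual variances, as in Lemma 3. Summing over layers and using (6),
$$D_L\le2(1-\rho)+\frac{2\sqrt L\,\rho^{k+1}}{k+1}.$$

*Step 3: Choice of $\rho$.* Taking $\rho=0$ gives $D_L\le2$, which settles $k=0$. For $k\ge1$, we may also take $\rho=L^{-1/(2(k+1))}$. Then $2(1-\rho)\le\ln L/(k+1)$, so $D_L\le(2+\ln L)/(k+1)$.

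The pair $(Z_L,f(X'))$ is a coupling, which proves the Wasserstein bound. The final assertion follows by expanding $D_L$ and bounding the covariance by the product of the standard deviations. ∎

*Proof of Theorem 2.* By Lemma 1, $|\widehat{\mathbb B}V_{h+1}-\mathbb BV_{h+1}|\le\gamma(\varepsilon_{k,L}S_h+\Delta_h)=\Gamma_h$. This holds for every network, including one that depends on the data. Apply Theorem 1. ∎

### B.4 Proof of Theorem 3

We replace the coupling of Appendix B.3 by a linear operator that nearly preserves positivity. Let $\nu$ be a cubature of degree $K$, and put
$$\kappa=\lfloor K/4\rfloor,\qquad T=\Pi_{2\kappa}P_\rho,\qquad\lambda=\sqrt{1-\rho^2},\qquad 0<\rho<1.$$
Then $T$ fixes constants, $\mathbb E_\nu Th=\mathbb E_{\mathcal G}h$, and $\|Th\|_{L^2(\nu)}=\|Th\|\le\|h\|$. Below, $\|\cdot\|_q$ is the $L^q(\mathcal G)$ norm.

We use two published inequalities, both valid in every dimension.

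- **(H1)** If $p\in\mathcal P_j$ and $q\ge2$, then $\|p\|_q\le(q-1)^{j/2}\|p\|$ (O'Donnell, 2014, Chapters 9 and 11).
- **(H2)** Let $\Omega=\{\zeta\in\mathbb C:\max_\pm|\zeta\pm i/\sqrt3|<2/\sqrt3\}$. For $\zeta\in\Omega$ and every polynomial $p$, the function $P_\zeta p=\sum_j\zeta^jp^{(j)}$ satisfies $\|P_\zeta p\|_4\le\|p\|_4$ (Weissler, 1979; Epperson, 1989; see Eskenazis and Ivanisvili, 2018, Proposition 14).

**Lemma 4** (*Near positivity*). *Let $m\ge1$ be an integer, $n=\lceil12800\,m^3/\lambda^2\rceil$ and $\kappa\ge m(16n)^{3/2}$. Every measurable $w:\mathbb R^d\to[0,1]$ satisfies*
$$\|(Tw)_-\|_{L^2(\nu)}\le\delta:=12\cdot2^{-m}.$$

*Proof.* We approximate $Tw$ by the square of a polynomial. Put $W=e^{-m}+(1-e^{-m})w$, $u=P_\rho W$ and $v=\sqrt u$. Thus $e^{-m}\le u\le1$.

*Step 1: Derivatives of $v$.* Let $|\cdot|_F$ be the Frobenius norm, and let $\mathbf H_j$ be the tensor of Hermite polynomials generated by $e^{\langle t,x\rangle-|t|^2/2}$. For a symmetric tensor $B$ with $|B|_F=1$, differentiating the Gaussian kernel gives
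$$\langle\nabla^ju(x),B\rangle=(\rho/\lambda)^j\,\mathbb E_{\mathcal G}\big[W(\rho x+\lambda X)\langle\mathbf H_j(X),B\rangle\big].$$
The polynomial $\langle\mathbf H_j,B\rangle$ has $L^2$ norm $\sqrt{j!}$. By (H1), its $L^{m+1}$ norm is at most $m^{j/2}\sqrt{j!}$. Since $W\le1$, the conjugate norm of the other factor is at most $u(x)^{m/(m+1)}\le e\,u(x)$. Hölder's inequality, used as in the standard level-$j$ inequality, yields
$$|\nabla^ju(x)|_F/j!\le e\,u(x)(\sqrt m/\lambda)^j.$$

Set $R=\lambda/(10\sqrt m)$. Give a formal series $\sum_j\langle a_j,t^{\otimes j}\rangle$ with symmetric coefficients the norm $\sum_jR^j|a_j|_F$. This norm is submultiplicative, since symmetrization contracts the Frobenius norm.

The Taylor series of $u(x+t)/u(x)-1$ has norm at most $e/9<1/2$. By the binomial series, that of $v(x+t)/v(x)-1$ has norm at most $1-\sqrt{1/2}<1$. In particular, each derivative of $v$ is bounded, and
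$$|\nabla^mv|_F\le m!\,R^{-m}\le(10m^{3/2}/\lambda)^m.$$
Now $\mathbb E|\nabla^mv|_F^2=\sum_jj(j-1)\cdots(j-m+1)\|v^{(j)}\|^2$, and $n\ge2m$. Therefore
$$\|v-\Pi_nv\|\le\Big(\frac{200m^3}{\lambda^2n}\Big)^{m/2}\le8^{-m}.$$

*Step 2: Smoothing in $L^4$.* Put $\theta=1-1/(8n)$ and $v_0=(I-P_\theta)^mv$. Since $1-\theta^j\le1/8$ for $j\le n$, we have $\|v_0\|\le2\cdot8^{-m}$. Also $\|v_0\|_\infty\le2^m$, so $\|v_0\|_4\le\sqrt2\cdot2^{-m}$. Moreover,
$$v-v_0=P_\theta v_1,\qquad v_1=\sum_{j=0}^{m-1}(I-P_\theta)^jv,\qquad\|v_1\|_\infty\le2^m.$$

*Step 3: Polynomial approximation in $L^4$.* Let $\psi$ annihilate $\mathcal P_\kappa$ and satisfy $\|\psi\|_{4/3}\le1$. Approximate $v_1$ by polynomials in $L^4$ and use (H2). It follows that $\zeta\mapsto\mathbb E[\psi P_\zeta v_1]$ is holomorphic on $\Omega$, is bounded by $2^m$, and vanishes at zero to order at least $\kappa$.

The map $\zeta\mapsto(1-\zeta)/(1+\zeta)$ sends $\Omega$ onto the sector $|\arg z|<\pi/3$. Hence
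$$\zeta\mapsto\frac{1-q(\zeta)}{1+q(\zeta)},\qquad q(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{3/2},$$
maps $\Omega$ conformally onto the unit disk and fixes zero. As $q(\theta)\ge(16n)^{-3/2}$, the Schwarz lemma gives
$$|\mathbb E[\psi P_\theta v_1]|\le2^me^{-2\kappa q(\theta)}\le2^{-m}.$$
By duality, $P_\theta v_1$ is within $2^{-m}$ of $\mathcal P_\kappa$ in $L^4$. So some $p\in\mathcal P_\kappa$ has $\|v-p\|_4\le3\cdot2^{-m}$.

*Step 4: Transfer to $\nu$.* We have
$$\|P_\rho w-p^2\|\le e^{-m}+\|v-p\|_4\|v+p\|_4\le\delta.$$
The polynomial $Tw-p^2=\Pi_{2\kappa}(P_\rho w-p^2)$ thus has norm at most $\delta$. Its square has degree at most $K$, so its $L^2(\nu)$ norm is the same. Finally, $(Tw)_-\le|Tw-p^2|$. ∎

From now on $X\sim\nu$. For a random variable $Y$ and a function $h\in L^2(\mathcal G)$, define
$$D(Y,h)=\mathbb EY^2-2\mathbb E[Y\,Th(X)]+\|h\|^2=\mathbb E\big(Y-Th(X)\big)^2+\|h\|^2-\|Th\|^2. \tag{7}$$
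This is a positive semidefinite quadratic form. It is unchanged when the same constant is added to $Y$ and $h$, and it dominates $(\mathbb EY-\mathbb E_{\mathcal G}h)^2$.

**Lemma 5** (*One neuron*). *Assume the conclusion of Lemma 4 with $\delta\le1$. Let $z$ be a pre-activation of a normalized network, $Z$ its propagated variable, and $\varphi$ its activation. Then*
$$D(\varphi(Z),\varphi\circ z)\le D(Z,z)+305\,\delta^{1/12}.$$

*Proof.* First let $F$ take values in a compact convex subset $\mathcal K$ of the unit ball of $\mathbb R^3$, with support function $h_{\mathcal K}$. Take a $t$-net of the unit ball with at most $(3/t)^3$ points. For every $y$,
$$\operatorname{dist}(y,\mathcal K)=\max_{|a|\le1}\big(a^\top y-h_{\mathcal K}(a)\big)\le t(|y|+1)+\sum_{a\text{ in the net}}\big(a^\top y-h_{\mathcal K}(a)\big)_+.$$
Apply Lemma 4 to each function $(h_{\mathcal K}(a)-a^\top F)/2$, and take $t=\delta^{1/4}$. This gives
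$$\|\operatorname{dist}(TF,\mathcal K)\|_{L^2(\nu)}\le2t+54\delta/t^3=56\,\delta^{1/4}. \tag{8}$$

By translation, assume $z(0)=0$ and $\varphi(0)=0$. Lemma 3, applied to the exact forward pass at $x=0$, gives $\mathbb EZ^2\le1$. Also $|z(x)|\le|z_1(x)-z_1(0)|$, so $\|z\|\le1$ and $\mathbb E_{\mathcal G}z^4\le3$.

Let $\bar z$ be $z$ clipped to $[-M,M]$, where $M=\delta^{-1/12}$. Then $\|z-\bar z\|\le\|z^2\|/M\le\sqrt3/M$. Replacing $z$ by $\bar z$ therefore changes each of the two values of $D$ by at most $7/M$.

Put $\Psi(b)=(-2b,\ 2\varphi(b),\ b^2-\varphi(b)^2)$. Let $\mathcal K$ be the convex hull of $\Psi([-M,M])$, which lies in the ball of radius $3M^2$. For every real $a$, the affine function
$$\ell_a(y)=a^2-\varphi(a)^2+\langle(a,\varphi(a),1),y\rangle$$
is nonnegative on $\mathcal K$, because $\ell_a(\Psi(b))=(a-b)^2-(\varphi(a)-\varphi(b))^2$. By (7), Cauchy–Schwarz and the rescaled form of (8),
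$$D(Z,\bar z)-D(\varphi(Z),\varphi\circ\bar z)=\mathbb E\,\ell_Z\big(T(\Psi\circ\bar z)(X)\big)\ge-\sqrt3\cdot3M^2\cdot56\,\delta^{1/4}.$$
The total loss is at most $(14+291)\delta^{1/12}$. ∎

*Proof of Theorem 3.* Normalize the network and take $\rho=L^{-1/(k+1)}$. Then $\lambda^{-2}\le2(k+1)$. Choose $m=O(\ln(N(k+1)))$ so that $e_0=305\,\delta^{1/12}$ satisfies $N\sqrt{e_0}\le1/(4\sqrt{k+1})$. For $C_0$ large, Lemma 4 applies and $2\kappa\ge k$.

Let $D_l=\sum_iD(Z_{l,i},z_{l,i})$, so that $D_1=2(1-\rho)|\tau|^2$. If layer $l$ has $n_l$ neurons, Lemma 5 bounds the corresponding sum after activation by $\overline D_l=D_l+n_le_0$.

Keep the notation $Y_l,h_l$ of Appendix B.3, and put $R_l=(I-\Pi_k)Th_l$. By (5),
$$\|R_l\|\le b:=\frac1{L\sqrt{k+1}}.$$
Matching preserves second moments and cross-moments with $\mathcal P_k$, while $R_l$ is orthogonal to $\mathcal P_k$ under $\nu$. It therefore changes the sum by
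$$2\,\mathbb E\langle Y_l,R_l(X)\rangle=2\,\mathbb E\langle Y_l-Th_l(X),R_l(X)\rangle+2\|R_l\|^2\le2b\sqrt{\overline D_l}+2b^2.$$

After matching, the sum consists of the residual variances and the trace of a Gram matrix of the form (7). An affine layer of norm at most one increases neither. Consequently,
$$\sqrt{D_{l+1}}\le\sqrt{D_l}+\sqrt{n_le_0}+\sqrt2\,b,$$
and
$$|\mu_k-\mathbb E_{\mathcal G}f|\le\sqrt{D_L}\le\frac{\sqrt{2\ln L}+\frac14+\sqrt2}{\sqrt{k+1}}\le2\sqrt{\frac{2+\ln L}{k+1}}.$$
The error is also at most $\sqrt2$. To see this, apply Lemma 3 to the exact pass at $x'$ and average over $x'\sim\mathcal G$. Together these give the claimed error, and Theorem 1 gives the suboptimality bound.

We construct $\nu$ by Carathéodory recombination (see Litterer and Lyons, 2012). Add one coordinate at a time, taking the product with the $K$-point Gauss–Hermite rule. While there are more nodes than monomials of degree at most $K$, find a linear dependence among the nodes' moment vectors. Move the weights along it until one vanishes. This preserves nonnegativity and all moments of degree at most $K$. Each stage ends with at most $(d+1)^K$ nodes and takes $(d+1)^{O(K)}$ operations. ∎

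### B.5 Proof of Theorem 4

The upper bounds follow from Lemma 1. Identity layers change neither the network nor its propagation, so every example can be padded to a larger depth.

For $\zeta\in\mathbb R^d$, the squared norms of the Hermite components of $e^{i\langle\zeta,x\rangle}$ form a Poisson distribution with mean $|\zeta|^2$. Hence
$$\|\Pi_ke^{i\langle\zeta,\cdot\rangle}\|^2\le\sum_{j\ge0}2^{k-j}e^{-|\zeta|^2}\frac{|\zeta|^{2j}}{j!}=2^ke^{-|\zeta|^2/2}. \tag{9}$$

**Part (i), dependence on the order.** Let $d=1$, $\omega^2=20(k+1)$, and
$$f(x)=\big(\sin(\omega x)/\omega-1/\omega\big)_+=0.$$
This network has three layers and $S=1$ under a standard normal input. After the first activation, the polynomial part has mean zero. By (9), the residual variance is at least $1/(4\omega^2)$. Jensen's inequality gives $\mu_k\ge\mathbb E(\xi/2-1)_+/\omega$. Thus $e(k,L)\ge c/\sqrt{k+1}$, which proves (i) whenever $\min\{k,\ln L\}$ is bounded by an absolute constant.

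**Part (i), dependence on the depth.** Put
$$m=\Big\lfloor\frac{\min\{k,\frac12\ln L\}}{450}\Big\rfloor,\qquad n=450m,\qquad\omega^2=\frac{20k}m.$$
We may assume $m\ge200$. Note that $n\le k$ and $L\ge e^{2n}$.

*Step 1: The network.* Let $X\sim\mathcal N(0,I_n)$ and $q_j=\sin(\omega X_j)$. The first layer computes two copies of each $q_j/\omega$, so $|\tau|=\sqrt{2n}$. All later activations are positively homogeneous, and we describe their values in units of $1/\omega$.

The hidden state is $(y',y,p)$, where $y',y\in\mathbb R^n$ and $p$ has one coordinate for each $v\in\{\pm1\}^n$. It starts at $(q,q,p^\circ)$, where the uniform probability vector $p^\circ$ enters through the bias. One round projects $(y,p)$ orthogonally onto the affine space
$$E=\Big\{(y,p):\ \sum_vp_v=1,\ \ y=\sum_vp_vv\Big\}$$
and then applies ReLU to $p$. It leaves $y'$ unchanged. Each round is one layer of spectral norm one.

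After $J\le L-3$ rounds, with $J$ chosen below, two more layers of norm one compute
$$\omega f=\frac1{\sqrt{2n}}\sum_j|y_j'-y_j|.$$
The depth is at most $L$, and $S\le\sqrt{2n}$.

*Step 2: The true output is small.* Since $q\in[-1,1]^n$, there is a probability vector $p^*$ with $(q,p^*)\in E$. Every round fixes this point and is nonexpansive. Thus $|y-q|\le|p^\circ-p^*|\le1$ throughout, and $\omega f\le1/\sqrt2$.

*Step 3: The propagated $p$ becomes nearly nonnegative.* Every round fixes $c=(0,p^\circ)$. The quantity of Lemma 3, summed over the $(y,p)$ neurons, starts at no more than $n$. Moreover,
$$(t_+-a)^2\le(t-a)^2-t_-^2\qquad(a\ge0).$$
Each ReLU step therefore reduces that quantity by at least $\sum_v\mathbb E(Z_v)_-^2$, where $Z_v$ is the propagated input of neuron $v$. Choose a round $J\le L-3$ in which this sum is at most $n/(L-3)$.

From now on, $y',y,p$ denote the polynomial parts just after the $J$-th projection. They satisfy $(y(x),p(x))\in E$ for every $x$, and $\|p\|\le\sqrt n+1$. By Jensen's inequality, $\sum_v\|(p_v)_-\|^2\le n/(L-3)$. Hence
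$$\sum_v\mathbb E|p_v|=1+2\sum_v\mathbb E(p_v)_-\le1+2\sqrt{\frac{2^nn}{L-3}}\le\frac32. \tag{10}$$

*Step 4: Near nonnegativity forces $y$ to lose correlation with $q$.* For real $t$, define
$$F(t)=\sum_v\mathbb E\Big[p_v\prod_{j=1}^n(1+itv_jq_j)\Big]=\sum_{I\subseteq[n]}(it)^{|I|}\,\mathbb E\Big[q^I\sum_vv^Ip_v\Big],$$
where $q^I=\prod_{j\in I}q_j$, and similarly for $v^I$. Then $F'(0)=i\sum_j\mathbb E[y_jq_j]$, and (10) gives $|F(t)|\le\frac32e^{nt^2/2}$.

Each $q^I$ is an average, with coefficients of modulus one, of exponentials whose frequencies have squared length $|I|\omega^2$. For $|I|>m$, (9) gives $\|\Pi_kq^I\|\le2^{k/2}e^{-5k}$. The function $\sum_vv^Ip_v$ lies in $\mathcal P_k$ and has norm at most $2^{n/2}(\sqrt n+1)$. For $|t|\le1$, the terms with $|I|>m$ thus contribute at most
$$2^{3n/2}(\sqrt n+1)\,2^{k/2}e^{-5k}\le(\sqrt k+1)(4e^{-5})^k\le\tfrac12.$$
The degree-$m$ truncation $F_m$ therefore satisfies $|F_m(t)|\le2e^{nt^2/2}$ for $|t|\le1$.

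We now use an elementary form of Freud's weighted Bernstein inequality. Let $a=\sqrt{2m/n}=1/15$. The polynomial
$$Q(t)=(1-t^2/a^2)^m\operatorname{Im}F_m(t)$$
has degree at most $3m$ and is bounded by $2$ on $[-a,a]$. The classical Bernstein inequality $|Q'(0)|\le(\deg Q)\max_{[-a,a]}|Q|/a$ gives
$$\sum_j\mathbb E[y_jq_j]\le90m=n/5.$$

*Step 5: The propagated output is large.* The untouched copy is $y_j'=\Pi_kq_j$. By (4),
$$\mathbb E[y_j'q_j]=\|\Pi_kq_j\|^2\ge\frac{1-e^{-2\omega^2}}2-\frac{\omega^2}{k+1}\ge0.39.$$
Residual noise can only increase an expected absolute value, and $|q_j|\le1$. Hence
$$\omega\mu_k\ge\frac1{\sqrt{2n}}\sum_j\mathbb E[(y_j'-y_j)q_j]\ge0.095\sqrt{2n}.$$
Together with Step 2 and $n\ge90000$, this gives
$$\mu_k-\mathbb Ef\ge\frac{0.09\sqrt{2n}}\omega\ge0.09\,S\sqrt{\frac m{20k}}\ge c\,\varepsilon_{k,L}S.$$
The error is positive, so $S>0$ by Lemma 1. This proves (i).

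**Part (ii).** Take $s'\sim\mathcal N(0,I_d/d)$, and let $n$ be a multiple of $d$. The first layer stacks $n/d$ copies of $\sqrt{d/n}\,s'$ and uses identity activations. Then $|\tau|=1$. The second layer is an orthogonal map that sends this vector to $(s',0)\in\mathbb R^d\times\mathbb R^{n-d}$. Order-zero propagation assigns mean zero and variance $1/n$ to all $n$ coordinates. We process the two blocks in parallel, using bias-free layers of norm at most one.

On the first block, we approximate $|s'|$ by the folding construction of Ben-Tal and Nemirovski (2001). Take absolute values of two coordinates. Then repeatedly rotate the sector containing them so that it is symmetric about the first axis, and take the absolute value of the second coordinate. Each repetition preserves length and halves the sector. The first coordinate thus approximates the length of the pair to any relative accuracy.

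Merging $d-1$ times gives a neuron $a$ whose true mean is arbitrarily close to $\mathbb E|s'|$. By Lemma 3 with $c=0$, its propagated mean has magnitude at most $\sqrt{d/n}$.

On the second block, take absolute values of all active coordinates. Then rotate their all-ones direction onto one coordinate, and set that coordinate aside. The remaining coordinates have propagated mean zero, and their common variance has been multiplied by $\vartheta=1-2/\pi$. After $J$ repetitions, the propagated mean vector has squared length
$$\sum_{j=0}^{J-1}\frac{n-d-j}{n}(1-\vartheta)\vartheta^j\ \longrightarrow\ 1-\vartheta^J\qquad(n\to\infty).$$
Let the neuron $b$ take the component along this vector. Its true value is zero.

Set $f=(a-b)/\sqrt2$, so that $S\le1$. Let $n\to\infty$, then let $J$ and the folding accuracy grow, and finally let $d\to\infty$. Since $\mathbb E|s'|\to1$, we get $\mathbb Ef\to1/\sqrt2$ and $\mu_0\to-1/\sqrt2$. Therefore $\sup_Le(0,L)=\sqrt2$. ∎
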